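# An Exact Law of the Iterated Logarithm for Poisson Regression with I.I.D. Covariates and Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a correctly specified log-linear Poisson regression of fixed dimension, with i.i.d. covariates and finite nonsingular Fisher information. For every such covariate distribution we determine the almost sure cluster set of the maximum likelihood estimator on the iterated logarithm scale. It can be strictly smaller than the information ellipsoid. We also show that the estimator is asymptotically normal, with the inverse information as covariance, if and only if $t^2P\{\|x\|>t(1+|x^\top\beta_0|)\}\to0$. When the covariates of the true model have more than two moments, we find the critical constant of the Hannan–Quinn criterion, which can be any number in $[0,1]$. If in addition the redundant covariates have sufficiently heavy tails in every direction, AIC is strongly consistent.

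**2020 Mathematics Subject Classifications:** 62F12, 62J12, 60F15

**Key Words and Phrases:** Law of the iterated logarithm; Poisson regression; Cluster set; Heavy-tailed covariates; Model selection

## 1. Introduction

Strong consistency of a likelihood-based selection criterion rests on an almost sure bound for the maximum likelihood estimator (MLE). For Poisson regression, Qian [13] proved a law of the iterated logarithm (LIL) and deduced that penalties of order between $\log\log n$ and $n$ select the simplest correct model. That paper requires two quantities to be small. The first is the largest leverage $\max_i\mu_ix_i^\top I_n^{-1}x_i$, where $\mu_i$ is the $i$-th mean and $I_n$ the information in the sample. The second is the same maximum without the weight $\mu_i$. For i.i.d. covariates, both are controlled by assuming a moment generating function.

The score needs no such assumption. With i.i.d. covariates it obeys the central limit theorem and the LIL as soon as the Fisher information is finite. We ask what the MLE does under finite information alone.

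We know of no earlier result that answers this. Fahrmeir and Kaufmann [5] and Hjort and Pollard [10] give sufficient conditions for the classical normal limit. The general theory of convex M-estimation [6, 12] needs a finite expected criterion near the true parameter, which fails in our examples. The LIL of He and Wang [9] concerns estimators with an almost sure linear representation. Yang, Song and Zhang [16] treat other generalized linear models, with bounded covariates. Recent finite-sample results concern Poisson regression with Gaussian covariates [17] and worst-case fixed designs in logistic regression [4].

The answer differs from the classical one for a simple reason. An observation with a huge covariate vector and a tiny mean adds almost nothing to the information. Yet its zero count rules out every parameter that would give it a large mean. Such observations act as random convex constraints. To make a large excursion, the MLE needs both a large score and a sample in which the relevant constraints are missing, and the probabilities of both events enter its LIL.

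Section 2 sets up the model. Section 3 states the exact LIL, a necessary and sufficient condition for the classical normal limit, and the consequences for model selection, followed by three examples. The proofs are in Section 4 and the Appendix. Section 5 discusses the scope of the results.

## 2. Poisson Regression with Random Covariates

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(x,y)$, where $x\in\mathbb R^p$. Given $x$, the response $y$ is Poisson with mean $\mu=e^\eta$, where $\eta=x^\top\beta_0$. Up to a term free of $\beta$, the log-likelihood is
$$\ell_n(\beta)=\sum_{i\le n}(y_ix_i^\top\beta-e^{x_i^\top\beta}).$$
Put $\psi(s)=e^s-1-s$ and $\xi(h)=\mu\psi(x^\top h)$. As in [13], we write
$$\ell_n(\beta_0+h)-\ell_n(\beta_0)=h^\top S_n-R_n(h),\qquad S_n=\sum_{i\le n}(y_i-\mu_i)x_i,\quad R_n(h)=\sum_{i\le n}\xi_i(h).\tag{1}$$
Each $\xi_i$ is nonnegative and convex. The MLE is denoted by $\hat\beta_n$, and is defined arbitrarily when the maximum is not attained.

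The candidate models are the subsets $\alpha\subset\{1,\dots,p\}$ containing a fixed, possibly empty, set of compulsory indices, such as that of an intercept. Model $\alpha$ has dimension $p_\alpha$, covariate vector $x_\alpha$ and MLE $\hat\beta_n(\alpha)$. It is *correct* if it contains the support of $\beta_0$. The smallest correct model is $\alpha_0$, and the covariates outside it are *redundant*.

Let $\ell_n^*(\alpha)$ be the supremum of $\ell_n$ over model $\alpha$, and put $\Delta_n(\alpha)=\ell_n^*(\alpha)-\ell_n^*(\alpha_0)$. We select the model that minimizes
$$-\ell_n^*(\alpha)+p_\alpha c_n.\tag{2}$$
The choices $c_n=1$, $c_n=\frac12\log n$ and $c_n=c\log\log n$ give AIC [1], BIC [14] and the Hannan–Quinn criterion [7]. A criterion is *strongly consistent* if, almost surely, it selects $\alpha_0$ for all large $n$.

## 3. Conditions and Main Results

Let $\|\cdot\|$ be the Euclidean norm, and define
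$$r=\frac{x}{1+|x^\top\beta_0|}.$$
The first condition below is assumed throughout. The others are used only where stated.

**(A.1)** $E\mu\|x\|^2<\infty$, and $I=E(\mu xx^\top)$ is positive definite.

**(A.2)** For every $u\in\mathbb R^p$, the limit $q(u)=\lim_{t\to\infty}t^2P(u^\top r>t)$ exists and is finite.

**(A.3)** $E\|x_{\alpha_0}\|^{2+\kappa}<\infty$ for some $\kappa>0$.

**(A.4)** There are $\nu\in(0,2)$ and $b_0,t_0>0$ such that $P(v^\top r>t)\ge b_0t^{-\nu}$ for all $t\ge t_0$ and all $v$ with $\|v\|=1$ supported outside $\alpha_0$.

For vectors, write $\langle u,v\rangle=u^\top Iv$ and $|u|=\langle u,u\rangle^{1/2}$. Let $B(u,\varepsilon)$ be the closed ball in this norm. Put $L_n=\log\log n$ and $a_n=(2L_n/n)^{1/2}$.

The Kullback–Leibler divergence $E\xi(h)$ may be infinite for arbitrarily small $h$. We use instead
$$D(h)=E\{1-e^{-\xi(h)}\},\qquad d_n(B)=n\inf_{v\in B}D(a_nv),$$
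and define
$$J(u)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\gamma\in\mathbb R:\ \sum_{n\ge3}\frac{(\log n)^{\gamma-1}}{n}\,e^{-d_n(B(u,\varepsilon))}<\infty\Big\}.\tag{3}$$
If $nD(a_nu)/L_n$ converges locally uniformly to a continuous function, that function is $J$. Definition (3) also covers oscillating tails. Set $w(u)=J(u)-|u|^2$. Lemma 1 shows that $0\le w\le\infty$.

**Theorem 1.** *Under (A.1), almost surely $\hat\beta_n$ exists for all large $n$, the sequence $(\hat\beta_n-\beta_0)/a_n$ is bounded, and its set of limit points is*
$$\mathcal C=\{u:J(u)\le1\}\subset\{u:u^\top Iu\le1\}.$$
*Moreover, $\limsup\|\hat\beta_n-\beta_0\|/a_n=\max_{u\in\mathcal C}\|u\|>0$ a.s.*

Theorem 1 applies to each nonempty correct model on replacing $x$ by $x_\alpha$. We write $w_\alpha$ for the resulting function $w$, defined on vectors supported in $\alpha$.

**Theorem 2.** *Under (A.1) and (A.2),*
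$$J(u)=u^\top Iu+2q(u).$$
*In this case $\mathcal C$ is the information ellipsoid if and only if $q\equiv0$.*

**Theorem 3.** *Under (A.1), $\sqrt n(\hat\beta_n-\beta_0)$ converges in law to $N(0,I^{-1})$ if and only if $t^2P(\|r\|>t)\to0$ as $t\to\infty$.*

Suppose now that there is at least one redundant covariate. Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the vectors supported in $\alpha_0$, and put $u^\perp=u-\Pi u$.

**Theorem 4.** *Assume (A.1).*

*(i) Criterion (2) is strongly consistent if $c_n=o(n)$ and $\liminf c_n/L_n>1$.*

*(ii) If (A.3) also holds, then for every correct $\alpha\ne\alpha_0$,*
$$\limsup_{n\to\infty}\frac{\Delta_n(\alpha)}{L_n}=H_\alpha:=\sup_{w_\alpha(u)\le1}\Big\{2|u^\perp|\sqrt{1-w_\alpha(u)}-|u^\perp|^2\Big\}\quad\text{a.s.}$$
*Let $c^*$ be the maximum of $H_\alpha/(p_\alpha-p_{\alpha_0})$ over these models. The Hannan–Quinn criterion is strongly consistent for $c>c^*$. For $c<c^*$ it almost surely errs infinitely often.*

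*(iii) Suppose (A.3) holds, $\alpha_0=\{1,\dots,p-1\}$, and the last coordinate $r_p$ of $r$ satisfies $t^2P(\pm r_p>t)\to q_\pm<\infty$. Then*
$$c^*=\frac{2}{1+\sqrt{1+8(I^{-1})_{pp}\min(q_+,q_-)}}.$$

The classical value $c^*=1$ is recovered in (iii) when either tail limit vanishes. With heavier tails the penalty need not diverge at all.

**Theorem 5.** *Assume (A.1), (A.3) and (A.4). For every correct $\alpha$, almost surely the redundant components of $\hat\beta_n(\alpha)$ are $o(n^{-s})$ for every $s<1/\nu$, and $\Delta_n(\alpha)\to0$. Hence (2) is strongly consistent whenever $\liminf c_n>0$ and $c_n=o(n)$. In particular, AIC is strongly consistent and $c^*=0$.*

In the following examples the intercept is compulsory and $\beta_0=(b,-1,0)^\top$. Conditions (A.1) and (A.3) hold in all three.

**Example 1.** Let $z$ be standard Cauchy and $x=(1,\log(1+z^2),z)^\top$, so that $\mu=e^b/(1+z^2)$. Then $P(\pm r_3>t)\asymp1/(t\log t)$, and (A.4) holds for every $\nu\in(1,2)$. Although the information is finite, the estimated coefficient of $z$ is $o(n^{-s})$ a.s. for every $s<1$, and AIC is strongly consistent.

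**Example 2.** Let $\rho$ have Student's distribution with two degrees of freedom. Put $m=\log(1+\rho^2)$ and $x=(1,m,\rho(1+m))^\top$. Then $r_1,r_2$ are bounded and $r_3\sim\rho$ as $|\rho|\to\infty$, so $q_\pm=\frac12$ and $J(u)=u^\top Iu+u_3^2$. By symmetry $I_{13}=I_{23}=0$, while $I_{33}=e^bi_0$ with $i_0=E\{\rho^2(1+m)^2/(1+\rho^2)\}$. Therefore
$$\limsup\frac{\hat\beta_{n3}}{a_n}=\frac1{\sqrt{I_{33}+1}}\quad\text{a.s.},\qquad c^*=\frac2{1+\sqrt{1+4e^{-b}/i_0}}.$$
As the intercept $b$ varies, $c^*$ takes every value in $(0,1)$.

**Example 3.** The classical LIL can hold without the classical normal limit. In Example 2, give $\rho$ mass $t_k^{-2}$ at each of $\pm t_k$, where $t_k=e^{k^2}$ and $k\ge1$. Spread the remaining mass uniformly on $[-1,1]$. Then $t^2P(\|r\|>t)$ is bounded but does not tend to zero, so the convergence in Theorem 3 fails.

On the windows $kt_k\le1/a_n\le t_{k+1}/k$, Lemma 3 below gives $nD(a_nu)=(|u|^2+o(1))L_n$. On the $k$-th window, $\sum1/n\asymp k$ and $\log n\asymp k^2$. The series in (3) thus diverges for every $\gamma>|u|^2$, and $\mathcal C$ is the whole ellipsoid.

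## 4. Proof of the Results

We separate the observations with $\|x\|\le M$ from the rest, where $M$ is a positive integer. The former determine the score, up to a small error, and the latter supply the constraints.

A superscript $M$ restricts a sum or expectation to $\|x\|\le M$. This defines $S_n^M$, $R_n^M$, $D^M$ and $I^M$. Put $T_n^M=R_n-R_n^M$ and $\bar D^M=D-D^M$. We have $I^M\uparrow I$. Taylor's formula and the strong law give, uniformly over $h$ in any sequence of balls shrinking to zero,
$$R_n^M(h)=\tfrac n2\{h^\top I^Mh+o(\|h\|^2)\}\ \text{ a.s.},\qquad D^M(h)=\tfrac12h^\top I^Mh+o(\|h\|^2).\tag{4}$$

Define
$$g_n=\frac{I^{-1}S_n}{na_n},\qquad g_n^M=\frac{I^{-1}S_n^M}{na_n},\qquad F_n(v)=\frac{R_n(a_nv)}{L_n}.$$
By (4), letting $M\to\infty$, almost surely
$$F_n(v)\ge|v|^2-o(1)\quad\text{uniformly on bounded sets.}\tag{5}$$

The summands of $S_n$ are i.i.d. and centred, with covariance $I$. The Hartman–Wintner law [8] and its functional form [15] give, almost surely,
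$$\limsup_n|g_n|\le1,\qquad\limsup_n|g_n-g_n^M|\le\varepsilon_M,\qquad\limsup_j\max_{n_j\le n\le n_{j+1}}|g_n-g_{n_j}|\le\varepsilon'_\theta.\tag{6}$$
Here $n_j=\lfloor\theta^j\rfloor$. The bounds are deterministic, with $\varepsilon_M\to0$ as $M\to\infty$ and $\varepsilon'_\theta\to0$ as $\theta\downarrow1$.

**Lemma 1.** *(i) Almost surely the following holds. If $v_n\to u$ and $F_n(v_n)$ is bounded along a subsequence, then $F_n(\lambda v_n)\to\lambda^2|u|^2$ along that subsequence for every $\lambda\in(0,1)$.*

*(ii) We have $w\ge0$, $w(0)=0$, and $w(\lambda u)\le w(u)$ for $\lambda\in(0,1)$.*

*Proof.* (i) Since $\psi(\lambda s)/\psi(s)\to0$ as $s\to\infty$, for each $\delta>0$ there is a $C$ such that $\psi(\lambda s)\le\delta\psi(s)+Cs^2$ for all real $s$. Apply this to the observations with $\|x_i\|>M$, and (4) to the others. If $F_n(v_n)\le A$, we obtain
$$\limsup F_n(\lambda v_n)\le\lambda^2|u|^2+\delta A+2Cu^\top(I-I^M)u.$$
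Let $M\to\infty$ and then $\delta\downarrow0$. The matching lower bound is (5).

(ii) The bound $D\ge D^M$ and (4) give $J(u)\ge u^\top I^Mu$ for every $M$. Also $J(0)=0$, because $D(0)=0$. Finally, $\bar D^M(\lambda h)\le\bar D^M(h)$, so uniformly in $v\in B(u,\varepsilon)$,
$$nD(a_n\lambda v)\le nD(a_nv)-\{(1-\lambda^2)v^\top I^Mv-o(1)\}L_n.$$
Insert this in (3), and let $\varepsilon\downarrow0$ and $M\to\infty$. The result is $J(\lambda u)\le J(u)-(1-\lambda^2)|u|^2$. ∎

**Lemma 2.** *Let $B\subset\mathbb R^p$ be compact and convex, and let $m\ge p$ be an integer.*

*(i) If $C_1,\dots,C_n$ are i.i.d. random closed convex sets with $P(v\notin C_1)\ge\pi$ for all $v\in B$, then*
$$P(B\cap C_1\cap\dots\cap C_n\ne\emptyset)\le\binom mp\exp\{-\pi(n-p\lceil n/m\rceil)\}.$$

*(ii) Let $f_1,\dots,f_n$ be i.i.d. random convex functions from $\mathbb R^p$ to $[0,\infty)$, with $E(1-e^{-f_1(v)})\ge\pi$ on $B$. Then $P(\min_B\sum f_i\le s)$ is at most $e^s$ times the bound in (i).*

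Part (i) is a bound of a known type. It combines the Helly argument for random convex programs [3] with the grouping device used for stable compression schemes [2].

**Lemma 3.** *Assume (A.1) and $\sup_{t>0}t^2P(\|r\|>t)<\infty$. For each $\delta\in(0,1)$, as $h\to0$,*
$$P(h^\top r>1+\delta)-o(\|h\|^2)\le D(h)-\tfrac12|h|^2\le P(h^\top r>1-\delta)+o(\|h\|^2).$$

Lemmas 2 and 3 are proved in the Appendix.

Let $\Gamma$ be the random set of pairs $(g,u)$ such that, along some subsequence and for some $v_n\to u$,
$$g_n\to g\quad\text{and}\quad F_n(v_n)\to|u|^2.$$
A diagonal argument shows that $\Gamma$ is closed. By Lemma 1(i) and closedness, mere boundedness of $F_n(v_n)$ in this definition already implies $(g,u)\in\Gamma$. The next lemma is the main step.

**Lemma 4.** *Under (A.1), almost surely*
$$\{(g,u):|g|^2+w(u)<1\}\subset\Gamma\subset\{(g,u):|g|^2+w(u)\le1\}.$$

*Proof.* For fixed $g$ and $M$, put $\Lambda_n=a_ng^\top S_n^M-R_n^M(a_ng)$. Given the covariates, $e^{\Lambda_n}$ is a likelihood ratio and has mean one.

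**The second inclusion.** Fix $(g,u)$ with $|g|^2+w(u)>1$. It suffices to find a neighbourhood of this pair that $\Gamma$ almost surely avoids, since countably many such neighbourhoods cover all these pairs.

Choose $\gamma<J(u)$ and $\tau\in(0,\frac14)$ with
$$|g|^2-|u|^2+\gamma\ge1+8\tau.\tag{7}$$
Choose $\varepsilon$ so small that the series in (3) converges for this $\gamma$ and the ball $B'=B(u,3\varepsilon)$. Require also that $6\varepsilon|g|\le\tau$, and that $|v|^2\le|u|^2+\tau/2$ on $B=B(u,2\varepsilon)$. Next take $M$ with $\varepsilon_M<\varepsilon$ and $v^\top(I-I^M)v<\tau$ on $B$. Finally let $n_j=\lfloor\theta^j\rfloor$, with $\theta>1$ sufficiently close to one.

Suppose $(g',u')\in\Gamma$, with $|g'-g|<\varepsilon$ and $|u'-u|<\varepsilon$. Along its defining subsequence, (4) gives
$$T_n^M(a_nv_n)/L_n\to u'^\top(I-I^M)u'<\tau.$$
For large $n$ in this subsequence, take $j$ with $n_j\le n<n_{j+1}$. Then $a_nv_n/a_{n_j}\in B$ and $T_{n_j}^M\le T_n^M$. By (6), $|g_{n_j}^M-g|\le3\varepsilon$. Since $\Lambda_n/L_n=2\langle g,g_n^M\rangle-g^\top I^Mg+o(1)$, the event
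$$E_n=\Big\{\min_{v\in B}T_n^M(a_nv)\le\tau L_n\Big\}\cap\Big\{\Lambda_n\ge(|g|^2-2\tau)L_n\Big\}$$
occurs at $n=n_j$ for infinitely many $j$.

The first event in $E_n$ depends only on the covariates. Bound its probability by Lemma 2(ii) with $m>p/\tau$, and bound the conditional probability of the second by Markov's inequality. For large $n$,
$$P(E_n)\le C(\log n)^{3\tau-|g|^2}e^{-(1-\tau)X_n},\qquad X_n=n\inf_{v\in B}\bar D^M(a_nv).$$
By (4), $X_n\ge d_n(B)-(|u|^2+\tau)L_n$. Treating $X_n>4L_n$ and $X_n\le4L_n$ separately and using (7), we get
$$P(E_n)\le C(\log n)^{-2}+C(\log n)^{\gamma-1}e^{-d_n(B)}.$$

For large $j$ and $n_{j-1}<n\le n_j$ we have $(a_{n_j}/a_n)B\subset B'$, and hence $d_n(B')\le d_{n_j}(B)$. The sum of $1/n$ over this range tends to $\log\theta$. Convergence of the series for $B'$ therefore gives $\sum_jP(E_{n_j})<\infty$, and the Borel–Cantelli lemma proves the inclusion.

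**The first inclusion.** Since $\Gamma$ is closed, it suffices to treat a countable dense set of pairs, and so a single pair with $|g|^2+w(u)<1$. Choose $\gamma>J(u)$ and $\tau>0$ with
$$|g|^2-|u|^2+\gamma+3\tau\le1.\tag{8}$$
Let $B=B(u,\varepsilon)$. For every small $\varepsilon$ we can take $M$ such that $v^\top I^Mv\ge|u|^2-\tau/2$ on $B$, $|I^{-1}I^Mg-g|\le\varepsilon$, and $\varepsilon_M\le\varepsilon$.

*Step 1: a sparse subsequence.* The series in (3) diverges for $\gamma$ and $B$. It still diverges when restricted to the set $\mathcal N$ of those $n$ with $d_n(B)\le(\gamma+1)L_n$. In each block $(k^{4k},(k+1)^{4(k+1)}]$ that meets $\mathcal N$, select an $n\in\mathcal N$ maximizing $(\log n)^{\gamma-1}e^{-d_n(B)}$. The sum of $1/n$ over this block is $O(\log k)$. Keeping either the even or the odd blocks, we obtain a new sequence $(n_j)$ with
$$\sum_j(\log n_j)^{\gamma-1+\tau}e^{-d_{n_j}(B)}=\infty.\tag{9}$$
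For large $j$ it satisfies $n_j/n_{j-1}\ge(\log n_j)^3$ and $\log n_j\ge j$. Let $v_j\in B$ attain the infimum in $d_{n_j}(B)$, and put $h_j=a_{n_j}v_j$.

*Step 2: the earlier observations.* Markov's inequality for $1-e^{-R_{n_{j-1}}(h_j)}$ gives
$$P\{R_{n_{j-1}}(h_j)>1\}\le2n_{j-1}D(h_j)\le2(\gamma+1)L_{n_j}/(\log n_j)^3.$$
This is summable, so $R_{n_{j-1}}(h_j)\le1$ eventually. By (6), $S_{n_{j-1}}^M/(n_ja_{n_j})\to0$ a.s.

*Step 3: the new observations.* Write $n=n_j$ and $h=h_j$. A tilde will restrict a sum to $n_{j-1}<i\le n$, leaving its normalization unchanged. The events
$$A_j=\big\{|\tilde g_n^M-g|\le2\varepsilon,\quad\tilde\Lambda_n\le(|g|^2+\tau)L_n,\quad\tilde T_n^M(h)\le8(\gamma+1)L_n\big\}$$
are independent. Put $\pi=\bar D^M(h)\le(\gamma+1)L_n/n$, and define a probability measure for the new observations by
$$\frac{dQ}{dP}=(1-\pi)^{-(n-n_{j-1})}\exp\{\tilde\Lambda_n-\tilde T_n^M(h)\}.$$
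Under $Q$ they are i.i.d. On $\|x\|\le M$, the covariate law is multiplied by $(1-\pi)^{-1}$ and the response has mean $\mu e^{a_nx^\top g}$. On $\|x\|>M$, the covariate law is multiplied by $(1-\pi)^{-1}e^{-\xi(h)}$.

Each summand of $\tilde S_n^M$ has $Q$-mean $a_n(I^Mg+o(1))$ and bounded variance. Each summand of $\tilde R_n^M(a_ng)$ is $O(a_n^2)$. Chebyshev's inequality thus gives
$$\tilde g_n^M\to I^{-1}I^Mg,\qquad\tilde\Lambda_n/L_n\to g^\top I^Mg$$
in $Q$-probability. Since $se^{-s}\le1-e^{-s}$, we also have
$$E_Q\tilde T_n^M(h)\le n\pi/(1-\pi)\le2(\gamma+1)L_n.$$
Hence $Q(A_j)\ge\frac12$ for large $j$.

By (4), $n\pi\le d_n(B)-(|u|^2-\tau)L_n$, and clearly $n\pi^2\to0$. Changing measure back gives
$$P(A_j)\ge\tfrac12(1-\pi)^n(\log n)^{-|g|^2-\tau}\ge\tfrac13(\log n)^{|u|^2-|g|^2-2\tau}e^{-d_n(B)}.$$
By (8) and (9), almost surely infinitely many $A_j$ occur. Along these $j$, Step 2, (4) and (6) show that $F_{n_j}(v_j)$ is bounded and $\limsup|g_{n_j}-g|\le3\varepsilon$. By compactness, $\Gamma$ meets $B(g,3\varepsilon)\times B(u,\varepsilon)$. Letting $\varepsilon\downarrow0$ along a sequence gives $(g,u)\in\Gamma$. ∎

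*Proof.* (Theorem 1) By (1) and (5), uniformly on bounded sets,
$$Z_n(v):=\frac{\ell_n(\beta_0+a_nv)-\ell_n(\beta_0)}{L_n}=2\langle g_n,v\rangle-F_n(v)\le|g_n|^2-|v-g_n|^2+o(1).\tag{10}$$
For large $n$, the function $Z_n$ is strictly concave and is negative on $|v|=3$, while $Z_n(0)=0$. It therefore has a unique maximizer $\hat u_n=(\hat\beta_n-\beta_0)/a_n$, with $|\hat u_n|<3$. Moreover $F_n(\hat u_n)\le2\langle g_n,\hat u_n\rangle=O(1)$, so every limit point of $(g_n,\hat u_n)$ lies in $\Gamma$.

Put $\hat h=\hat\beta_n-\beta_0$ and $s_i=x_i^\top\hat h$. The likelihood equation gives
$$\hat h^\top S_n=\sum_{i\le n}\mu_is_i(e^{s_i}-1)\ge(1-o(1))\,n|\hat h|^2.\tag{11}$$
For the inequality, drop the nonnegative terms with $\|x_i\|>M$, expand the others, and let $M\to\infty$. Thus a limit point $(g,u)$ of $(g_n,\hat u_n)$ satisfies $\langle g,u\rangle\ge|u|^2$, whence $|u|\le|g|$. Lemma 4 gives $J(u)\le|g|^2+w(u)\le1$.

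Conversely, suppose $J(u)\le1$. By Lemma 1(ii), $J(\lambda u)<1$ for $\lambda\in(0,1)$. Lemma 4 and closedness give $(u,u)\in\Gamma$. Along the corresponding subsequence, $Z_n(\hat u_n)\ge Z_n(v_n)\to|u|^2$. Now (10) forces $\hat u_n-g_n\to0$, so $\hat u_n\to u$.

It remains to show that $\mathcal C\ne\{0\}$. If $\beta_0=0$, then $r=x$ is square integrable and Lemma 3 gives $J(u)=|u|^2$. Suppose $\beta_0\ne0$ and $0<s\le\frac12$. Considering the ranges $\eta\le0$, $0<\eta\le1/s$ and $\eta>1/s$ separately, we find
$$s^{-2}\{1-e^{-\mu\psi(s\eta)}\}\le C+2\mu\eta^2.$$
Dominated convergence gives $D(s\beta_0)\sim s^2|\beta_0|^2/2$ as $s\downarrow0$. Hence $\beta_0/|\beta_0|\in\mathcal C$. ∎

*Proof.* (Theorem 2) Applying (A.2) to the coordinate vectors and their negatives shows that $t^2P(\|r\|>t)$ is bounded. Since $n/L_n=2/a_n^2$, Lemma 3 gives
$$nD(a_nu)/L_n\le|u|^2+2q(u)/(1-\delta)^2+o(1).$$
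For $v\in B(u,\varepsilon)$,
$$P(a_nv^\top r>1+\delta)\ge P(a_nu^\top r>1+2\delta)-P(a_n|(v-u)^\top r|>\delta).$$
Hence, uniformly on this ball,
$$nD(a_nv)/L_n\ge|v|^2+2q(u)/(1+2\delta)^2-C\varepsilon^2/\delta^2-o(1).$$
Insert both bounds in (3), and let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. The last assertion follows because $q$ is positively homogeneous of degree two. ∎

*Proof.* (Theorem 3) Put $G_n=I^{-1}S_n/\sqrt n$ and $U_n=\sqrt n\,\hat h$. Then $G_n$ converges in law to $N(0,I^{-1})$.

Suppose the tail condition holds. By Lemma 3,
$$Ee^{-R_n(u/\sqrt n)}=\{1-D(u/\sqrt n)\}^n\to e^{-|u|^2/2}.$$
By (4), $\liminf R_n(u/\sqrt n)\ge|u|^2/2$ a.s. Together these facts give $R_n(u/\sqrt n)\to|u|^2/2$ in probability. The Basic Corollary of [10] states that if convex functions equal $|u|^2/2-\langle G_n,u\rangle+o_P(1)$ for each $u$, with $G_n$ tight, then their minimizers equal $G_n+o_P(1)$. By (1), $U_n=G_n+o_P(1)$.

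Conversely, suppose $U_n$ converges in law to $N(0,I^{-1})$. By (11),
$$|G_n-U_n|^2\le|G_n|^2-|U_n|^2+o_P(1).$$
The bounded variable $e^{-|U_n|^2}-e^{-|G_n|^2}$ therefore has negative part tending to zero in probability. Its mean also tends to zero, so it tends to zero in $L^1$. Tightness now gives $U_n-G_n\to0$ in probability.

Assume that the tail condition fails. Cover the unit sphere by finitely many small caps. We obtain a vector $e_0$ with $\|e_0\|=1$, and a subsequence along which the event
$$W_n=\{\text{some }i\le n\text{ has }\|r_i\|>\sqrt n\text{ and }e_0^\top r_i\ge\tfrac34\|r_i\|\}$$
has probability bounded away from zero. Here $r_i=x_i/(1+|\eta_i|)$.

The normal limit of $G_n$ also holds conditionally on almost every covariate sequence. Indeed, with $\zeta_i=(y_i-\mu_i)x_i$, Lindeberg's condition follows from the strong law applied to $E(\|\zeta_i\|^2\mathbf 1\{\|\zeta_i\|>M\}\mid x_i)$ for each $M$. Thus, for any fixed $A\ge4$, the event $W_n\cap\{\|U_n-Ae_0\|\le A/4\}$ has probability bounded away from zero along the subsequence.

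On this event some $i$ satisfies $x_i^\top\hat h\ge A(1+|\eta_i|)/2$. Since $\psi(s)\ge e^s/2$ for $s\ge2$,
$$\tfrac12e^{A/2}\le R_n(\hat h)\le\hat h^\top S_n=\langle G_n,U_n\rangle\le CA^2+o_P(1),$$
where $C$ depends only on $I$. This is impossible for large $A$. ∎

*Proof.* (Theorem 4) (i) If wrong models exist, let $b$ be half the smallest absolute value of a nonzero component of $\beta_0$. Take $M$ with $I^M$ positive definite. For $\|h\|=b$ and $\|x\|\le M$, we have $\psi(x^\top h)\ge e^{-bM}(x^\top h)^2/2$. As $S_n=o(n)$ a.s., the difference (1) is eventually at most $-b'n$ on this sphere, for some $b'>0$. By concavity the same bound holds outside the sphere. Wrong models are therefore eventually rejected whenever $c_n=o(n)$. For a correct model, (6) and (10) give $0\le\Delta_n(\alpha)\le(1+o(1))L_n$, which proves (i).

(ii) Replacing $x$ by $x_\alpha$, we may take $\alpha$ to be the full model. By (A.3) and the Borel–Cantelli lemma,
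$$a_n\max_{i\le n}\|x_{i\alpha_0}\|\to0\quad\text{a.s.}\tag{12}$$
So $F_n(v)\to|v|^2$ uniformly over bounded $v$ supported in $\alpha_0$. It follows that
$$\Delta_n(\alpha)/L_n=Z_n(\hat u_n)-|\Pi g_n|^2+o(1).$$
Along a subsequence with $(g_n,\hat u_n)\to(g,u)$, the upper limit of this expression is at most
$$2\langle g,u\rangle-|u|^2-|\Pi g|^2=2\langle g,u^\perp\rangle-|u^\perp|^2-|\Pi(g-u)|^2.$$
Lemma 4 gives $|g|^2\le1-w(u)$, so this is at most $H_\alpha$.

For the lower bound it suffices to consider $u$ with $w(u)<1$ and $u^\perp\ne0$, because $\Delta_n(\alpha)\ge0$. Take $g=su^\perp/|u^\perp|$, with $0<s<\sqrt{1-w(u)}$. Then $(g,u)\in\Gamma$. Along its defining subsequence, convexity gives, for $\lambda\in(0,1)$,
$$F_n(\lambda(v_n-\Pi u))\le\lambda F_n(v_n)+(1-\lambda)F_n\Big(-\frac{\lambda\Pi u}{1-\lambda}\Big)=O(1).$$
By Lemma 1(i),
$$Z_n(\lambda^2(v_n-\Pi u))\to2\lambda^2s|u^\perp|-\lambda^4|u^\perp|^2.$$
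Also $\Pi g_n\to0$. Letting $\lambda\uparrow1$ and $s\uparrow\sqrt{1-w(u)}$ proves the formula. The assertions about $c^*$ follow by comparing each correct model with $\alpha_0$ in (2).

(iii) By (A.3), the first $p-1$ coordinates of $r$ have tails $o(t^{-2})$. So (A.2) holds with $q(u)=q_\pm u_p^2$, according to the sign of $u_p$. Also $|u^\perp|^2=u_p^2/(I^{-1})_{pp}$. With $k=2(I^{-1})_{pp}\min(q_+,q_-)$, Theorem 2 and part (ii) give
$$c^*=\sup\{2s\sqrt{1-ks^2}-s^2:\ s\ge0,\ ks^2\le1\}.$$
For $k=0$ this equals one. For $k>0$ it is the maximum of $2ab/\sqrt k-b^2/k$ over $a^2+b^2=1$. That maximum is the positive root of $k\lambda^2+\lambda-1=0$, namely $2/(1+\sqrt{1+4k})$. ∎

*Proof.* (Theorem 5) Let $z$ be the vector of redundant covariates. Fix $\nu'\in(\nu,2)$ and put $t_n=n^{1/\nu'}$. Apply Lemma 2(i), with $m=2p$, to each facet of the cube $\{\|v\|_\infty\le1\}$ and the half-spaces
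$$C_i=\{v:v^\top z_i\le t_n(1+|\eta_i|)\}.$$
By (A.4) we may take $\pi=b_0n^{-\nu/\nu'}$, and the resulting probabilities are summable. So almost surely, for all large $n$ and every $v\ne0$, some $i\le n$ satisfies
$$v^\top z_i>t_n\|v\|_\infty(1+|\eta_i|).\tag{13}$$

Extend $\hat\beta_n(\alpha)$ by zeros, put $\hat h=\hat\beta_n(\alpha)-\beta_0$, and let $\hat v$ be its redundant part. The proof of Theorem 1 gives $\hat h=O(a_n)$ and $R_n(\hat h)=O(L_n)$. If $t_n\|\hat v\|_\infty\ge\log n$, then (12) and (13) yield an $i$ with $x_i^\top\hat h\ge(1+|\eta_i|)\log n-1$. This implies $R_n(\hat h)\ge n/(2e)$, which is impossible for large $n$. Hence $\hat v=O(n^{-1/\nu'}\log n)$ a.s. The stated rate follows because $\nu'$ is arbitrary.

Now put $\hat h_0=\hat\beta_n(\alpha_0)-\beta_0=O(a_n)$. At $\hat\beta_n(\alpha_0)$, the components of the gradient of $\ell_n$ indexed by $\alpha_0$ vanish. Concavity, (6) and (12) give
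$$0\le\Delta_n(\alpha)\le\hat v^\top\sum_{i\le n}(y_i-\mu_ie^{x_i^\top\hat h_0})z_i\le\|\hat v\|\Big(\|S_n\|+2\|\hat h_0\|\sum_{i\le n}\mu_i\|x_i\|^2\Big)=O\big(\|\hat v\|\sqrt{nL_n}\big).$$
This tends to zero because $\nu'<2$. Wrong models were excluded in the proof of Theorem 4(i). ∎

## 5. Discussion

For i.i.d. covariates, the rate of convergence and the strong consistency of BIC established in [13] hold under (A.1) alone. The exact LIL constant, however, is not determined by the Fisher information. It also depends on how often a large covariate vector comes with a negligible mean. Under (A.2) the effect is to replace $u^\top Iu$ by $u^\top Iu+2q(u)$.

Our results concern a fixed parameter and a correctly specified model. The extra precision comes from zero counts at extreme covariate values, so it relies on the log-linear form being correct at those values.

We have not decided the boundary case $c=c^*$. Without (A.3), Theorem 4(i) still applies, but constraints can then act on the true model as well, and we have not determined the critical constant. Infinite information and data-dependent penalties, including the stochastic complexity criterion considered in [13], are also outside the scope of the theorems.

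## Appendix

The two lemmas proved here connect the random constraints with the series (3). Describing limit points by a series with weights $1/n$ goes back to Kesten's work on random walks [11].

*Proof.* (Lemma 2) (i) Split the indices into $m$ groups of size at most $\lceil n/m\rceil$. Let $B_j$ be the intersection of $B$ with the sets $C_i$ in group $j$. Suppose $\bigcap_jB_j$ is nonempty, and let $v^*$ be its unique point of least Euclidean norm. The sets $B_1,\dots,B_m$ and $\{\|v\|<\|v^*\|\}$ have empty intersection. By Helly's theorem, $v^*$ is already the point of least norm in the intersection of some $p$ of the sets $B_j$.

For a fixed choice of $p$ groups, that point, when it exists, lies in $B$ and is determined by those groups. At least $n-p\lceil n/m\rceil$ sets $C_i$ remain. Conditionally on the chosen groups, each independently contains the point with probability at most $1-\pi$. A union bound over the choices proves (i).

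(ii) Let $V_1,\dots,V_n$ be independent standard exponential variables, independent of the $f_i$. Put $C_i=\{v:f_i(v)\le V_i\}$, so that $P(v\notin C_i)=E(1-e^{-f_i(v)})$. Given the $f_i$, a minimizer of $\sum f_i$ on $B$ belongs to every $C_i$ with probability $\exp(-\min_B\sum f_i)$. Hence
$$e^{-s}P\Big(\min_B\sum f_i\le s\Big)\le P(B\cap C_1\cap\dots\cap C_n\ne\emptyset),$$
and (i) applies. ∎

*Proof.* (Lemma 3) Put $t=1/\|h\|$. The range $M<\|x\|\le t$ contributes at most $2t^{-2}E(\mu\|x\|^2;\|x\|>M)$ to $D(h)$. Together with (4), this shows that the range $\|x\|\le t$ contributes $\frac12|h|^2+o(t^{-2})$. For every fixed $N$,
$$P(\|x\|>t,\ \eta\ge-N)\le e^Nt^{-2}E(\mu\|x\|^2;\|x\|>t)=o(t^{-2}).\tag{14}$$
It remains to consider the range $\|x\|>t$, $\eta<-N$.

For the lower bound, note that $h^\top r>1+\delta$ implies $\|x\|>t$. If also $\eta<-N$, then
$$\xi(h)\ge\inf_{s\ge N}e^{-s}\psi((1+\delta)s),$$
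which tends to infinity with $N$. Since $P(h^\top r>1+\delta)=O(t^{-2})$, the lower bound follows from (14) on letting $N\to\infty$.

For the upper bound, the event $h^\top r>1-\delta$ contributes at most its probability. Where $h^\top r\le0$, we have $\xi(h)\le\mu\|x\|^2/(2t^2)$, so this part of the range contributes $o(t^{-2})$. In the remaining part, $0<h^\top r\le1-\delta$ and $1+|\eta|>\max(N,t/\|r\|)$. There
$$\xi(h)\le\mu e^{x^\top h}\le e^{1-\delta(1+|\eta|)}\le e^{1-\delta N/2}\,e^{-\delta t/(2\|r\|)}.$$
If $V$ is an independent standard exponential variable, the tail assumption gives
$$Ee^{-s/\|r\|}=P(\|r\|>s/V)\le Cs^{-2}EV^2.$$
This last part therefore contributes at most $C_\delta e^{-\delta N/2}t^{-2}$. Letting $N\to\infty$ completes the proof. ∎
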